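# Exact Validity of the Empirically Calibrated Return-to-Baseline e-process, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regis and Serra (2026) detect a return to baseline with a process that is calibrated by holding out, in turn, each of $n$ baseline periods of $p$ observations. Under smoothness and density assumptions, they bound its null expectation by one plus an error term. We study the same process and show that the error term can be removed. For splines with $d$ knots and within-period dependence of range $b$, a calibration margin of order $n^{-1}\min(1,bd/p)$, up to an exponentially small term, yields an exact e-process. There is no approximation bias, and the order $1/n$ is optimal under unrestricted dependence. For short-range dependence we also give an explicit margin that is valid for every fitting method and all marginal distributions. Finally, we prove validity uniformly over all baselines with continuous marginals when $d$ grows slowly. For linear splines this uniform guarantee has a sharp threshold at $d\sim\log_2\log n$.

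*Key words and phrases.* anytime-valid inference, e-process, leave-one-out calibration, misspecification, quantile regression, return-to-baseline.

## 1 Introduction

After a treatment disturbs a monitored signal, one would like to know when the signal has recovered. Regis and Serra (2026) call this the *return-to-baseline* (RtB) problem. They fit quantile curves to baseline periods and score each new period by how badly it matches these curves. The score is then divided by a leave-one-out estimate of its null mean, increased by a margin $\delta$. The error guarantee of their test rests on the resulting process having expectation at most one.

Their main theorem gives this property only approximately. For smooth quantile curves and a well-chosen number of knots, the excess over one is bounded by a term of order $\delta^{-1}(np)^{-\beta/(1+3\beta)}$, plus a term that is small only if $n\delta^2$ is large. The bound always exceeds one, and it says little when there are few periods. It also does not tend to one for a fixed spline model. We know of no later improvement.

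Finite-sample guarantees are available if the procedure is changed. Conformal e-prediction (Vovk, 2020) puts the test score into the normalisation, and refits or splits the sample. The jackknife+ (Barber et al., 2021; Gasparin, 2026) compares ranks and loses a factor of two. Ding et al. (2026) calibrate a threshold on independent null trajectories. General guarantees for plain leave-one-out calibration, and for related forms of risk control, instead assume that the fit is stable (Amann et al., 2023; Angelopoulos, 2026). Some restriction is needed, since an algorithm that computes a parity defeats leave-one-out estimation (Kearns and Ron, 1999). For quantile regression, Gibbs et al. (2025) use duality to analyse the removal of one observation. In the RtB problem a whole period of possibly dependent observations is removed.

We leave the procedure unchanged and make three contributions. First, we bound the calibration error by a *squared* estimation error minus the margin. This gives exact validity, removes the bias term, and attains the optimal order in $n$ under unrestricted dependence. Second, we show that many weakly dependent observations per period suffice for exact validity, even with two periods and an arbitrary fit. Third, we study the case where nothing is assumed beyond continuous marginals. The calibration is then uniformly valid for up to a multiple of $\log\log n$ knots, while linear spline quantile regression with slightly more knots can be made to compute a parity.

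Section 2 describes the procedure and states the results. Section 3 evaluates the explicit bound, and Section 4 concludes. All proofs are in the appendices.

## 2 The Return-to-Baseline framework

### 2.1 A model for the data

Under the null, the periods $X_1,X_2,\dots$ are i.i.d. vectors in $\mathbb R^p$ with law $P$. The first $n\ge2$ of them form the baseline and generate the $\sigma$-algebra $\mathcal F_0$. We scale the period to length one, so that $X_{i,j}$ is recorded at $t_j=(j-1)/p$. Its distribution function is $H_j$. For a function $f$ we write $f_j=f(t_j)$.

We say that $P$ has *range* $b\in\{1,\dots,p\}$ if $(X_{1,l})_{l\le j}$ and $(X_{1,l})_{l\ge j+b}$ are independent for every $j$. Range $1$ means independent coordinates. Every $P$ has range $p$.

### 2.2 A model for the quantile functions

Let $V$ be the space of 1-periodic splines of degree $m\ge1$ with simple knots at the multiples of $1/d$. Fix a set $\mathcal T\subset(0,1)$ of $q$ levels. For $\tau\in\mathcal T$ and $k\le n$, let $\hat f^{(\tau,-k)}$ minimise
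$$
\sum_{i\le n,\ i\ne k}\ \sum_{j=1}^p h_\tau(X_{i,j}-f_j),\qquad h_\tau(x)=(\tau-1\{x<0\})x,
$$
over $f\in V$. Ties are broken measurably, using only the periods in the sum.

We do not assume that $V$ approximates the true quantile curves $f^{(\tau)}$. The target of the fit is a minimiser $f^{(\tau,*)}\in V$ of
$$
\Phi_\tau(f)=\sum_j\int_0^{f_j}(H_j(x)-\tau)\,dx .
$$
A minimiser exists because $\Phi_\tau$ is convex and coercive in $(f_1,\dots,f_p)$.

### 2.3 The e-process and its calibration

Fix $1\le s\le p$. Let $Z$ be a uniformly chosen $s$-element subset of $\{1,\dots,p\}$, independent of the data. For $|S|=s$ put
$$
F^{(-k)}(x,S)=\max_{\tau\in\mathcal T}\Big|\,\big|\{j\in S:x_j>\hat f^{(\tau,-k)}_j\}\big|-(1-\tau)s\Big|,\qquad
F(S)=\frac1n\sum_{k=1}^nF^{(-k)}(X_k,S),
$$
and let $\hat\mu=E[F(Z)\mid\mathcal F_0]$. Given a margin $\delta\ge0$, take the smallest value of $F(S)$ above $\hat\mu+\delta$, or $\hat\mu+\delta$ itself if there is none. The norming constant $D$ is the larger of this number and $1$. The process is
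$$
\mathscr M_t=\frac1{nD}\sum_{k=1}^n\ \min_{1\le i\le t}F^{(-k)}(X_{n+i},Z).
$$

We study
$$
\mathcal E=E_P\mathscr M_1=E_P\sup_t\mathscr M_t .
$$
We have $P(\sup_t\mathscr M_t\ge1/\alpha)\le\alpha\mathcal E$, and $\mathscr M$ is an e-process exactly when $\mathcal E\le1$.

Theorem 1 of Regis and Serra (2026) assumes that the $f^{(\tau)}$ have $\beta\le m$ bounded derivatives, and that the densities are bounded away from $0$ and $\infty$ at the quantiles. It states that $\mathcal E\le1+s\min(1,\omega)$, where
$$
\omega=K_1\Big(1+\frac{3s}\delta\Big)q\frac{d^{1+2\beta}}{np}+K_2\frac{s^2}{\delta d^\beta}+2\exp\Big(-\frac{2n\delta^2}{9s^2}\Big).\tag{1}
$$

Our bounds involve the known quantity
$$
\Lambda=\max\{1,\ \delta,\ \sqrt v/5\},\qquad v=s(1-s/p)\max_{\tau\in\mathcal T}\tau(1-\tau).
$$
Appendix A shows that $D\ge\Lambda$. Hence $\mathcal E\le s/\Lambda$ for every $P$, which is $O(\sqrt s)$ when $s\le p/2$.

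### 2.4 Accuracy of the empirical calibration

The following condition holds when the densities are bounded above and below near the target of the fit.

**Condition (R).** The $H_j$ are continuous. There are $\kappa\ge1$, $r_0>0$ and targets $f^{(\tau,*)}$ such that, for all $\tau\in\mathcal T$, $j\le p$ and $x\in\mathbb R$,
$$
\kappa^{-1}\min(|x|/r_0,1)\le\big|H_j(f_j^{(\tau,*)}+x)-H_j(f_j^{(\tau,*)})\big|\le\kappa\min(|x|/r_0,1).
$$

**Theorem 1.** *Let $P$ have range $b$ and satisfy (R), and put $\eta=n^{-1}\min(1,bd/p)$. There are $C,c>0$, depending only on $m$ and $\kappa$, such that for every $\delta\ge0$,*
$$
\mathcal E\le1+\left(\frac{Cq^2s^2}{\Lambda^2}\big(\eta+de^{-c/\eta}\big)-\frac\delta\Lambda\right)_+ .
$$
*In particular, $\mathscr M$ is an exact e-process if $\delta\Lambda\ge Cq^2s^2(\eta+de^{-c/\eta})$.*

*Proof.* See Appendix A. ∎

To compare with (1), we read its density assumption as holding on a fixed neighbourhood of the quantiles.

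**Corollary 1.** *Suppose the $H_j$ are continuous and each $f^{(\tau)}$ is periodic and $L$-Lipschitz. Suppose each $H_j$ has a density with values in $[c_1,c_2]\subset(0,\infty)$ within distance $2r_0$ of each $f^{(\tau)}_j$.*

*(i) Condition (R) holds for all $d\ge d_0$, where $d_0$ and $\kappa$ depend only on $m,L,r_0,c_1,c_2$.*

*(ii) Let $\beta\ge1$, and suppose that $b\le d$ or $d\le e^{cn/2}$, with $c$ as in Theorem 1. There is $\omega_0>0$, not depending on $n,p,d,b,s,\delta$, such that $\omega\le\omega_0$ implies $\mathcal E\le1$.*

*Proof.* See Appendix A. ∎

So, under these conditions, the error term in (1) can be deleted once it is small. The next result shows that some margin is needed, and that the order $1/n$ for $b=p$ is optimal.

**Proposition 1.** *Fix $d$, $m$, $s\ge16$ and $\mathcal T=\{1/2\}$, and let $0\le\delta_n\le1/(2n)$. There are $p_n$ and absolutely continuous laws $P_n$, with constant quantile curves and satisfying (R) with $\kappa=2$, for which $\liminf_n n(\mathcal E-1)>0$.*

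*Proof.* See Appendix B. ∎

### 2.5 Calibration without regularity conditions

When each period contains many weakly dependent observations, the quality of the fit does not matter for validity.

**Theorem 2.** *Let $P$ have range $b$. Let each $\hat f^{(\tau,-k)}$ be any measurable function of the baseline periods other than $X_k$. Put $\sigma=(2b-1)s\sqrt{\lceil p/b\rceil}/(2p)$. Then, for all $n\ge2$ and $\delta\ge0$,*
$$
\mathcal E\le1+\frac\sigma\Lambda\exp\Big(-\frac{\delta^2}{2\sigma^2}\Big)-\frac\delta{s+\delta}.
$$
*In particular, $\mathscr M$ is an exact e-process if $\delta\ge\sigma\sqrt{2\log(1+s)}$.*

*Proof.* See Appendix C. ∎

We now return to the spline fit and drop both (R) and the restriction on dependence. Let $\mathcal E^*(n,d)$ be the supremum of $\mathcal E$ over all $p\ge s$ and all laws on $\mathbb R^p$ with continuous marginals.

**Theorem 3.** *(i) There is $C$, depending only on $m$, such that*
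$$
\mathcal E^*(n,d)\le1+\left(\frac{Cq^2s^2}{\Lambda_0^2}\,n^{-1/(4md(m+1)^d)}-\frac\delta{\Lambda_0}\right)_+,\qquad\Lambda_0=\max(1,\delta).
$$
*Hence, for fixed $s,\mathcal T$ and $\delta,\varepsilon>0$, if $d_n\le(1-\varepsilon)\log_{m+1}\log n$, then $\mathcal E^*(n,d_n)\le1$ for all large $n$.*

*(ii) Let $m=1$ and $\mathcal T=\{1/2\}$, and fix $s$, $\delta\ge0$ and $\varepsilon>0$. If $d_n\ge(1+\varepsilon)\log_2\log n$, then*
$$
\liminf_n\mathcal E^*(n,d_n)\ge c_\varepsilon\frac s{\sqrt s+\delta},
$$
*where $c_\varepsilon>0$ depends only on $\varepsilon$. The lower bound is obtained with absolutely continuous laws.*

*Proof.* See Appendix D. ∎

### 2.6 Discussion of the bounds

The hold-out average is unbiased for the mean score of a new period, whether or not the spline model is correct. First-order fluctuations therefore cancel in $\mathcal E$, and only variances remain. This is why Theorem 1 has no approximation term, and why $d$ need not grow.

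For fixed $d$ and $b$, with $s\le p/2$, Theorem 1 gives $\mathcal E\le1+O(s/(np))$ even at $\delta=0$, where (1) is infinite. A margin of order $s^{3/2}/(np)$ gives exact validity. Both statements allow $n=2$. Under unrestricted dependence they hold with $n$ in place of $np$, and $d$ may be exponentially large in $n$.

Theorem 2 covers penalised and non-crossing fits. It also covers tuning parameters chosen without the held-out period.

Regis and Serra remark, without proof, that their calibration survives misspecification. Theorem 3(i) confirms this for every fixed spline model as $n\to\infty$, uniformly in $p$ and $P$. Part (ii) shows that the remark needs a qualification. For linear splines beyond $\log_2\log n$ knots, the trivial bound $s/\Lambda$ is attained up to a constant, and it can be arbitrarily large. In particular, Condition (R) cannot be dropped from Theorem 1.

**Remark 1.** The upper bounds hold for any norming constant $D\ge\max(1,\hat\mu+\delta)$. The proof of Theorem 1 also applies to unequal knot spacings bounded below by a fixed multiple of $1/d$.

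## 3 Numerical results

Table 1 evaluates Theorem 2 on the five simulation designs of Regis and Serra (2026), taking the noise to be independent. Then $\sigma=s/(2\sqrt p)$. For comparison, the last term of (1) shows that $\omega<1$ requires $\delta>s\sqrt{9\log2/(2n)}$. For smaller margins their theorem gives only $1+s$. The entries are values of these formulas, not simulation results.

| $n$ | $p$ | $s$ | $\omega<1$ needs $\delta$ above | $\mathcal E\le1$ for $\delta$ at least | $1+s$ | Bound $1+\sigma$, any $\delta$ |
|---|---|---|---|---|---|---|
| 4 | 4094 | 64 | 56.5 | 1.45 | 65 | 1.51 |
| 16 | 1024 | 64 | 28.2 | 2.89 | 65 | 2 |
| 16 | 256 | 64 | 28.2 | 5.78 | 65 | 3 |
| 16 | 256 | 8 | 3.5 | 0.53 | 9 | 1.25 |
| 16 | 258 | 64 | 28.2 | 5.76 | 65 | 3 |

*Table 1: The bound based on (1) compared with Theorem 2.*

## 4 Conclusions

The RtB process is an exact e-process once a small margin is used. This holds under a local density condition with arbitrary within-period dependence, and under short-range dependence with arbitrary marginals. Without either restriction it holds when the number of knots grows slowly enough.

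Some questions remain open. The constants in Theorems 1 and 3 are not explicit. We do not claim that the dependence on $s$ and $q$ in Theorem 1 is optimal, nor that its rate is optimal when $bd\ll p$. The converse in Theorem 3 is proved only for linear splines.

## Appendix A. Proofs of Theorem 1 and Corollary 1

The constants $C,c$ may change from line to line. Write
$$
G_k(x)=E_ZF^{(-k)}(x,Z),\qquad \bar\mu=\frac1n\sum_k\int G_k\,dP,\qquad D_0=\max(1,\hat\mu+\delta).
$$
Then $\hat\mu=n^{-1}\sum_kG_k(X_k)$ and $\mathcal E=E[\bar\mu/D]\le E[\bar\mu/D_0]$. Since $G_k$ is independent of $X_k$, we have $E\bar\mu=E\hat\mu=:\mu$.

We use the following *Lipschitz property* repeatedly. Altering the indicators $1\{x_j>\hat f_j^{(\tau,-k)}\}$, $\tau\in\mathcal T$, at one index $j$ changes $F^{(-k)}(x,S)$ by at most $1\{j\in S\}$. It therefore changes $G_k(x)$ by at most $s/p$.

**Lower bound for the norming constant.** We show that $D_0\ge\Lambda$. It suffices to prove $G_k(x)\ge\sqrt v/5$ when $v\ge25$.

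Take $\tau$ attaining the maximum in $v$, and let $y$ be the fraction of coordinates of $x$ above the fit. The number $N$ of these coordinates in $Z$ is hypergeometric with mean $sy$. If $|y-(1-\tau)|\ge\tau(1-\tau)/2$, Jensen's inequality gives $G_k(x)\ge v/2$.

Otherwise $y(1-y)\ge\tau(1-\tau)/2$, so $v'=\operatorname{Var}N\ge v/2$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Hence $E(N-EN)^4\le3v'^2+v'$, and Hölder's inequality gives
$$
E|N-EN|\ge v'/\sqrt{3v'+1}.\tag{2}
$$
Thus $G_k(x)\ge\frac12E|N-EN|\ge v/(4\sqrt{1.5v+1})\ge\sqrt v/5$.

**Decomposition.** Let $Y\ge1$ be bounded, with mean $\bar Y$. The variable $\bar\mu-\mu Y/\bar Y$ is centred, and $1/Y=1/\bar Y-(Y-\bar Y)/(\bar YY)$. Therefore
$$
E\frac{\bar\mu}Y=\frac\mu{\bar Y}+E\,\frac{(\mu/\bar Y)(Y-\bar Y)^2-(\bar\mu-\mu)(Y-\bar Y)}{\bar YY}.\tag{3}
$$
Take $Y=D_0$ and put $\nu=\max(\operatorname{Var}\bar\mu,\operatorname{Var}\hat\mu)$. Then $\bar Y\ge\mu+\delta$, $Y\ge\Lambda$ and $\operatorname{Var}Y\le\nu$. By Cauchy–Schwarz, (3) is at most $1+(2\nu/\Lambda-\delta)/\bar Y$. So
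$$
\mathcal E\le1+\big(2\nu/\Lambda^2-\delta/\Lambda\big)_+ .\tag{4}
$$

**Concentration within a period.** Let $G$ be defined like $G_k$, but from deterministic curves, and let $X\sim P$. With $\sigma$ as in Theorem 2,
$$
Ee^{\lambda(G(X)-EG(X))}\le e^{\lambda^2\sigma^2/2}\quad(\lambda\in\mathbb R),\qquad\operatorname{Var}G(X)\le\sigma^2\le2bs^2/p.\tag{5}
$$
This is McDiarmid's inequality for finite-range dependence; compare Zhang et al. (2019). We include the argument.

Reveal the coordinates in $\lceil p/b\rceil$ consecutive blocks of length $b$, the last possibly shorter. For block $i$, let $G'$ be the midpoint of the range of $G$ as that block and the next $b-1$ coordinates vary. Then $|G-G'|\le(2b-1)s/(2p)$. The later coordinates on which $G'$ depends are independent of the first $i$ blocks, so the $i$th Doob martingale increment of $G'$ vanishes. The $i$th increment of $G$ thus lies, conditionally, in an interval of length $(2b-1)s/p$. Hoeffding's lemma gives (5).

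**Discrepancy control.** Assume that the $H_j$ are continuous, and put
$$
u_j^{(\tau,k)}=H_j(\hat f_j^{(\tau,-k)})-H_j(f_j^{(\tau,*)}),\qquad\rho^2=\max_{\tau,k}E\frac1p\sum_j\big(u_j^{(\tau,k)}\big)^2 .
$$
We claim that, with an absolute constant $C$,
$$
\nu\le Cq^2s^2\big(\rho^2+b/(np)\big).\tag{6}
$$

Let $G_*$ be built from the targets. Let $J^{(\tau)}_{kj}$ indicate that $X_{k,j}$ exceeds exactly one of $\hat f_j^{(\tau,-k)}$ and $f_j^{(\tau,*)}$, and let $\bar J^{(\tau)}$ be its average over $(k,j)$. The Lipschitz property gives
$$
\Big\|\bar\mu-\int G_*\,dP\Big\|_{L_2}\le qs\rho,\qquad
\Big|\hat\mu-\frac1n\sum_kG_*(X_k)\Big|\le s\sum_\tau\bar J^{(\tau)}.
$$
By (5), the average of the $G_*(X_k)$ has variance at most $2bs^2/(np)$. It remains to bound $E\bar J^2$ for a fixed $\tau$, which we drop from the notation.

The direct bound $E\bar J^2\le E\bar J\le\rho$ is too weak. We instead weight each disagreement by $U_{kj}=|H_j(X_{k,j})-H_j(f^*_j)|$. Since $H_j(X_{k,j})$ is uniform and independent of the $k$th fit,
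$$
E[J_{kj}U_{kj}]=\tfrac12E\big(u_j^{(k)}\big)^2 .
$$
Let $K(y)$ be the fraction of pairs $(k,j)$ with $U_{kj}\le y$, and let $\zeta=\sup_{y\ge0}(K(y)-4y)\ge0$. Expand $\bar J^2$ and charge each product to a factor with the larger $U$. This gives
$$
\bar J^2\le\frac2{np}\sum_{k,j}J_{kj}K(U_{kj})\le\frac8{np}\sum_{k,j}J_{kj}U_{kj}+2\bar J\zeta .
$$
As $2\bar J\zeta\le\bar J^2/2+2\zeta^2$, we obtain $E\bar J^2\le8\rho^2+4E\zeta^2$.

We have $EK(y)\le2y$. Also $\operatorname{Var}K(y)\le4by/(np)$, because each indicator is correlated with at most $2b-1$ indicators, and each covariance is at most $2y$. Suppose $z=K(y_0)>4y_0$. Then $K(y)-EK(y)\ge z/3$ for all $y\in[z/4,z/3]$. Since $\log(4/3)>1/4$, it follows that
$$
\zeta^2\le36\int_0^1\big(K(y)-EK(y)\big)^2\,\frac{dy}y .
$$
Hence $E\zeta^2\le144b/(np)$, which proves (6).

**Polynomials on a cell.** A *cell* is an interval $[a/d,(a+1)/d)$. We write $I$ for the set of indices $j$ with $t_j$ in a given cell. A non-empty $I$ has $|I|\ge p/(2d)$, and sums and maxima over $I$ run over the non-empty ones.

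Let $g$ be a polynomial of degree at most $m$, and let $\Gamma>0$ be its supremum norm on the cell. For $0<y<1$, Remez's inequality (Borwein and Erdélyi, 1995, Section 5.1) implies that $\{|g|\le y\Gamma\}$ occupies a fraction at most $4y^{1/m}$ of the cell. This set has at most $m$ components, so
$$
|\{j\in I:|g_j|\le y\Gamma\}|\le4y^{1/m}p/d+m.\tag{7}
$$
Put $\gamma_I=\max_{j\in I}|g_j|$. For some $c>0$ depending only on $m$,
$$
|\{j\in I:|g_j|\ge c\gamma_I\}|\ge c|I|.\tag{8}
$$
This is trivial if $|I|\le4m$. Otherwise it follows from (7) with $y=32^{-m}$.

**The empirical process on a cell.** Fix $k$, and let $\hat H_j$ be the empirical distribution function of the $X_{i,j}$ with $i\le n$, $i\ne k$. Define
$$
\epsilon_I=\sup_{\phi,g}\Big|\frac1{|I|}\sum_{j\in I}1\{\phi_j>0\}(\hat H_j-H_j)(g_j)\Big|,
$$
where $\phi,g$ range over polynomials of degree at most $m$. Integrating over the level sets of $\phi$ and $-\phi$ gives
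$$
\Big|\sum_{j\in I}\phi_j(\hat H_j-H_j)(g_j)\Big|\le2|I|\,\epsilon_I\max_{j\in I}|\phi_j|.\tag{9}
$$

The sets $\{(t,x):\phi(t)>0,\ x\le g(t)\}$ are intersections of two half-spaces in the variables $(t,\dots,t^m,x)$. Their VC dimension is therefore bounded in terms of $m$. For $N$ independent points, the largest absolute centred count over such a class has mean at most $C\sqrt N$. This follows from symmetrisation and Dudley's bound (Vershynin, 2018, Section 8.3), neither of which needs identical distributions. By the bounded differences inequality, its sub-Gaussian norm is also at most $C\sqrt N$.

Split $I$ into residue classes modulo $b$. There are at most $\min(b,|I|)$ classes, and the observations within each class are independent. By the triangle and Cauchy–Schwarz inequalities, $\epsilon_I$ has sub-Gaussian norm at most $C\sqrt{\min(b,|I|)/(n|I|)}\le C\sqrt\eta$. Thus, with constants depending only on $m$,
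$$
P(\epsilon_I>x)\le2e^{-cx^2/\eta},\qquad E\epsilon_I^2\le C\eta.\tag{10}
$$

**Bound for the estimation error.** Rates of the following form are familiar from functional data analysis; see Cai and Yuan (2011). Fix $\tau$ and $k$, rescale so that $r_0=1$, and put $g=\hat f-f^*$. Optimality of $f^*$ gives
$$
\sum_j(H_j(f_j^*)-\tau)\phi_j=0,\qquad\phi\in V.\tag{11}
$$
Optimality of $\hat f$ gives $\int_0^1\sum_j(\hat H_j(f_j^*+yg_j)-\tau)g_j\,dy\le0$. Combining these with (R) and (9),
$$
\frac1{2\kappa}\sum_j\min(g_j^2,|g_j|)\le\int_0^1\sum_j\big(H_j(f_j^*+yg_j)-H_j(f_j^*)\big)g_j\,dy\le2\sum_I|I|\epsilon_I\gamma_I .
$$
By (8), there is $c_0=c_0(m,\kappa)>0$ with $c_0\sum_I|I|\min(\gamma_I^2,\gamma_I)\le\sum_I|I|\epsilon_I\gamma_I$.

If $\epsilon_I\le c_0/2$, then $\epsilon_I\gamma_I\le\frac{c_0}2\min(\gamma_I^2,\gamma_I)+\epsilon_I^2/(2c_0)$. Hence
$$
\sum_I|I|\min(\gamma_I^2,\gamma_I)\le c_0^{-2}\sum_I|I|\epsilon_I^2\qquad\text{on }\{\max_I\epsilon_I\le c_0/2\}.\tag{12}
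$$
For $j\in I$ we have $u_j^2\le\kappa^2\min(\gamma_I^2,\gamma_I)$ by (R), and always $u_j^2\le1$. So (10) and (12) give $\rho^2\le C\eta+2de^{-c/\eta}$. Since $b/(np)\le\eta$, Theorem 1 follows from (4) and (6). ∎

**Proof of Corollary 1.** (i) Choose each B-spline coefficient to be a value of $f^{(\tau)}$ on the support of that B-spline. This gives $f^\circ\in V$ within uniform distance $a_d=(m+1)L/d$ of $f^{(\tau)}$. Take $d$ so large that $a_d\le r_0/2$.

Suppose $\max_j|f_j^*-f_j^\circ|>r_0/2$. Let $g$ be the positive multiple of $f^*-f^\circ$ with $\max_j|g_j|=r_0/2$. By convexity and the density bounds,
$$
0\ge\Phi_\tau(f^\circ+g)-\Phi_\tau(f^\circ)\ge\frac{c_1}2\sum_jg_j^2-c_2a_d\sum_j|g_j| .
$$
Thus $p^{-1}\sum_jg_j^2\le(2c_2a_d/c_1)^2=O(d^{-2})$. But (8) gives $p^{-1}\sum_jg_j^2\ge cr_0^2/d$, a contradiction for $d\ge d_0$. Hence $\max_j|f_j^*-f_j^{(\tau)}|\le r_0$, and (R) holds with $\kappa=\max\{1,c_2r_0,1/(c_1r_0)\}$.

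(ii) If $\delta\ge s$, then $\mathcal E\le s/\Lambda\le1$. Otherwise, for small $\omega_0$, the first two terms of (1) force $d^3\le np$ and $d\ge d_0$. If $b\le d$, then $\eta\le d^2/(np)\le1/d$, so $de^{-c/\eta}\le C\eta$. If $d\le e^{cn/2}$, then $de^{-c/\eta}\le e^{-cn/2}$. In both cases $\eta+de^{-c/\eta}\le C/n$.

The third term of (1) gives $s^2/n\le\delta^2/(4.5\log(2/\omega_0))$. As $\delta^2\le\delta\Lambda$, the condition for exactness in Theorem 1 holds once $\omega_0$ is small enough. ∎

## Appendix B. Proof of Proposition 1

**The baseline.** Give each period an independent fair label $\xi\in\{0,1\}$. If $\xi=0$, its coordinates are i.i.d. uniform on $[-1,1]$. If $\xi=1$, they are i.i.d. uniform on $[1,2]$, all multiplied by one fair sign. The marginals are uniform on $[-2,2]$, so (R) holds with $f^*=0$ and $\kappa=r_0=2$.

Put $w_k=\min(1,\max_j|\hat f_j^{(1/2,-k)}|)$. As $d$ is fixed, (12) gives $w_k\le C\max_I\epsilon_I$; off the event in (12) this is trivial. By (10), $Ew_k^4\le C/n^2$ and $P(w_k\ge1/2)\le Ce^{-cn}$.

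**Expansion of the scores.** The polynomial $\Psi(y)=E|\mathrm{Bin}(s,y)-s/2|$ is convex on $[0,1]$ and symmetric about $1/2$. With $\psi=\Psi(1/2)$, this gives $0\le\Psi(y)-\psi\le C(y-1/2)^2$. Inequality (2), which also holds for the binomial, and Jensen's inequality give $1<\psi\le\sqrt s/2$.

If a fraction $y$ of $x$ lies above the fit, comparison with sampling with replacement gives $|G_k(x)-\Psi(y)|\le s^3/p$. In particular, $\hat\mu\ge1$ for large $p$.

Take $p\ge n$, put $\Delta=s/2-\psi$, and let $X$ be a period independent of $G_k$. If its label is $0$, then $E(y-1/2)^4\le C(Ew_k^4+p^{-2})$. If its label is $1$, then $G_k(X)=s/2$ whenever $w_k<1$. Hence $G_k(X)=\psi+\Delta\xi+O(1/n)$ in $L_2$. With $\mu_0=\psi+\Delta/2$ and $\bar\xi$ the mean baseline label,
$$
\bar\mu=\mu_0+O(1/n),\qquad\hat\mu=\mu_0+\Delta(\bar\xi-1/2)+O(1/n)\qquad\text{in }L_2 .
$$

Apply (3) with $Y=\hat\mu+3/(2n)$. The cross term is $O(n^{-3/2})$. Also $n(Y-\bar Y)^2$ is uniformly integrable and $Y\to\mu_0$ in probability. Therefore
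$$
E\frac{\bar\mu}Y=1+\frac1{n\mu_0}\Big(\frac{\Delta^2}{4\mu_0}-\frac32\Big)+o(1/n).
$$
For $s\ge16$ we have $\Delta\ge3s/8$ and $4\mu_0\le5s/4$, so the bracket is at least $0.3$.

**The norming constant.** Consider the event that all $w_k<1/2$, and that every sign pattern across the periods labelled $0$ occurs, with all absolute values above $1/2$, at $s$ or more indices $j$. Its complement has probability $o(1/n)$ if $p=p_n$ is large enough.

On this event, the counts for the periods labelled $0$ can be prescribed arbitrarily by the choice of $S$. So the values of $F(S)$ form an arithmetic progression with step $1/n$, and $D\le\hat\mu+\delta_n+1/n\le Y$. Since $\bar\mu/Y\le s$, we get $\mathcal E\ge E[\bar\mu/Y]-o(1/n)$. ∎

## Appendix C. Proof of Theorem 2

The bound $D_0\ge\Lambda$ and inequality (5) use neither the form of the fit nor continuity. Let $W=\bar\mu-\hat\mu$. Apply (5) to $G_k(X_k)$ conditionally on the other periods, and then use Jensen's inequality over $k$. This gives $EW=0$ and $Ee^{\lambda W}\le e^{\lambda^2\sigma^2/2}$.

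Using $x_+\le e^{\lambda x-1}/\lambda$ with $\lambda=(\sigma+\delta)/\sigma^2$, we get $E(W-\delta)_+\le\sigma e^{-\delta^2/(2\sigma^2)}$. Also $E(\delta-W)_+\ge\delta$. Since $\bar\mu\le D_0+W-\delta$ and $\Lambda\le D_0\le s+\delta$,
$$
\mathcal E\le1+\frac{E(W-\delta)_+}\Lambda-\frac{E(\delta-W)_+}{s+\delta},
$$
which gives the stated bound.

If $\delta\ge\sigma\sqrt{2\log(1+s)}$, then $\sigma\le\delta$. The positive term is then at most $\delta/(\Lambda(1+s))\le\delta/(s+\delta)$. ∎

## Appendix D. Proof of Theorem 3

### D.1 The upper bound

Take $b=p$. Replacing $\Lambda$ by $\Lambda_0\le\Lambda$ only weakens (4). By (4), (6) and $u_j^2\le|u_j|$, it suffices to show, for fixed $\tau$ and $k$, that $\bar u=p^{-1}\sum_j|u_j|$ satisfies
$$
E\bar u\le Cn^{-1/(4md(m+1)^d)}.\tag{13}
$$

**Approximate orthogonality.** Let $g=\hat f-f^*$. Then $u_jg_j\ge0$, and $u_j=0$ when $g_j=0$. The subgradient condition for $\hat f$ provides $z_j\in[\hat H_j(\hat f_j-),\hat H_j(\hat f_j)]$ with $\sum_j(z_j-\tau)\phi_j=0$ for all $\phi\in V$. Almost surely, all jumps of $\hat H_j$ have size $1/(n-1)$. So (9) and (11) give
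$$
\Big|\frac1p\sum_ju_j\phi_j\Big|\le\epsilon\|\phi\|_\infty\quad(\phi\in V),\qquad\epsilon=\frac1{n-1}+\frac2p\sum_I|I|\epsilon_I .\tag{14}
$$
By (10), $E\epsilon\le C/\sqrt n$.

**Bound for fine grids.** Order the cells so that the supremum norms of $g$ on them satisfy $\Gamma_1\ge\dots\ge\Gamma_d$. Let $I_1,\dots,I_d$ be their index sets, possibly empty. Put
$$
e_0=\epsilon+1/p,\qquad e_i=e_{i-1}+\frac1p\sum_{j\in I_i}|u_j| .
$$
If $\Gamma_i=0$, then $e_i=e_{i-1}$.

Otherwise, obtain $\phi\in V$ from $g/\Gamma_i$ by deleting the periodic B-splines that vanish on all of the cells $i,\dots,d$. Then $\phi=g/\Gamma_i$ on those cells. On the real line, the B-splines active on a cell form a basis of the polynomials of degree at most $m$, and this basis is the same for all cells after rescaling. So the retained coefficients, and hence $\|\phi\|_\infty$, are bounded by a constant depending only on $m$.

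Since $u_j\phi_j\ge0$ on the cells $i,\dots,d$, (14) gives $p^{-1}\sum_{j\in I_i}|u_j\phi_j|\le Ce_{i-1}$. By (7), for $0<y<1$,
$$
\frac1p\sum_{j\in I_i}|u_j|\le\frac{Ce_{i-1}}y+4y^{1/m}+\frac mp .
$$
When $e_{i-1}<1$, take $y=e_{i-1}^{m/(m+1)}$. In all cases we get $\min(1,e_i)\le C\min(1,e_{i-1})^{1/(m+1)}$. On iterating, the exponents of $C$ sum to at most $2$. Since $\bar u\le\min(1,e_d)$,
$$
\bar u\le C(\epsilon+1/p)^{(m+1)^{-d}}.\tag{15}
$$

**Bound for coarse grids.** We use a standard determinant argument from linear programming. Let $Q=m!\,p^m$. By the truncated power formula, the periodic B-spline values $B_a(t_j)$ are integer multiples of $1/Q$. They are non-negative and sum to one over $a$.

The polyhedron
$$
\Big\{\theta\in\mathbb R^d:\ \operatorname{sign}(g_j)\sum_a\theta_aB_a(t_j)\ge1\text{ whenever }g_j\ne0\Big\}
$$
contains the coefficients of a multiple of $g$. Any minimal face of it is an affine space defined by linearly independent tight constraints (Schrijver, 1986, Section 8.5). Choose a non-singular square submatrix of these constraints, of full size, and set the other coordinates to zero.

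After multiplying the rows by $Q$, Cramer's rule has a non-zero integer in the denominator. By Hadamard's inequality its numerator is at most $(2Q)^d$ in absolute value. We obtain $\phi\in V$ with $\|\phi\|_\infty\le(2Q)^d$ and $u_j\phi_j\ge|u_j|$ for all $j$. By (14),
$$
\bar u\le(2Q)^d\epsilon.\tag{16}
$$

**Combining the bounds.** If $(2Q)^d\le n^{1/4}$, then (16) gives $E\bar u\le Cn^{-1/4}$. Otherwise $1/p\le Cn^{-1/(4md)}$, and (15) with Jensen's inequality gives (13).

For $d\le(1-\varepsilon)\log_{m+1}\log n$, the right side of (13) is at most $C\exp(-(\log n)^\varepsilon/(4md))$, which tends to zero. This proves (i).

### D.2 The lower bound

We construct a baseline for which the first cell computes the parity of the training labels, as a signal of size about $1/n$. Each of the next $\ell=\lceil\log_2\log n\rceil$ cells takes roughly the square root of this signal. The signal then has constant size, and the following cells make it visible in the score. Write $d=d_n$, and take $n$ so large that $d\ge\ell+4$.

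**The baseline.** On cell $a\in\{0,\dots,d-1\}$ write $t=(a+y)/d$ with $0\le y<1$. A spline equals $(1-y)\theta_a+y\theta_{a+1}$ there, with indices modulo $d$.

Each period receives two independent fair signs $\xi,\xi'$. Given these, its coordinates are independent, and the one at $t$ has distribution function
$$
x\mapsto\tfrac12+\tfrac18\chi_a\big(y,\ x/w_a(y)\big).
$$
Let $\lambda>0$ be small and put $g(z)=(10n)^{-1}\cos(\pi(n-1)(1-z)/2)$. For $|z|\le2$, use the following table.

| Cell | $w_a(y)$ | $\chi_a(y,z)$ |
|---|---|---|
| $a=0$ | $1-y$ | $(z-\xi)/2+(3y-1)g(z)$ |
| $1\le a\le\ell$ | $\lambda^a(1-y)$ | $z/\big(\lvert z\rvert+(1-\lvert z\rvert)(1-y)^3\big)$ if $\lvert z\rvert\le1$, and $z$ otherwise |
| $\ell<a\le d-3$ | $\lambda^a(1-y)$ | $z+\frac12\xi'\,\big((-1)^a\xi z\big)_+$ |
| $a=d-2$ | $\lambda^{d-2}$ | $z$ |
| $a=d-1$ | $1/\lambda$ | $z$ |

Each $\chi_a$ is strictly increasing in $z$; for $a=0$ this follows from $|g'|\le\pi/20$. Each is bounded by $3$ in absolute value. Extend them continuously to $|z|>2$ with exponential tails tending to $\pm4$. The resulting law is absolutely continuous.

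**The limiting fit.** Condition on all the signs and fix $k$. A bar now denotes an average over the baseline periods $i\ne k$.

As $p\to\infty$, the fitting criterion, centred at $\theta=0$ and divided by $(n-1)p$, converges pointwise in probability. Indeed, its summands are bounded and independent, and its mean is a Riemann sum. The limit is strictly convex. Its derivative in $\theta_a$ is $(L_a+R_{a-1})/(8d)$, where
$$
L_a=\int_0^1(1-y)\bar\chi_a\,dy,\qquad R_a=\int_0^1y\,\bar\chi_a\,dy,
$$
and the second argument of $\bar\chi_a$ is the spline divided by $w_a(y)$.

Minimisers of convex random functions converge in probability to the unique minimiser of their pointwise limit (Newey and McFadden, 1994, Theorem 2.7). So it is enough to solve
$$
L_a+R_{a-1}=0,\qquad a=0,\dots,d-1.\tag{17}
$$

Substitute $\theta_a=\lambda^az_a$ for $a\le d-2$, and $\theta_{d-1}=\lambda^{d-2}z_{d-1}$. The second argument of $\bar\chi_a$ becomes

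- $z_a+\lambda z_{a+1}y/(1-y)$ for $a\le d-3$;
- $(1-y)z_{d-2}+yz_{d-1}$ for $a=d-2$;
- $O(\lambda)$ for $a=d-1$.

By dominated convergence, the left side $\Xi_\lambda(z)$ of (17) converges locally uniformly, as $\lambda\to0$, to the map $\Xi_0$ obtained by setting $\lambda=0$ in these arguments.

**Solving the equations at $\lambda=0$.** Let $\Pi_k=\prod_{i\le n,\,i\ne k}\xi_i$. We have $L_{d-1}=R_{d-1}=0$. Since $\int_0^1(1-y)(3y-1)\,dy=0$, the first equation gives $z_0=\bar\xi$. The number of negative $\xi_i$ in this average is $(n-1)(1-\bar\xi)/2$, so
$$
R_0=g(\bar\xi)/2=\Pi_k/(20n).
$$

For $1\le a\le\ell$, both $L_a$ and $R_a$ are odd increasing functions of $z_a$ mapping $(-1,1)$ onto $(-1/2,1/2)$. For $0<z<1$,
$$
\frac z{z+(1-y)^3}\le\chi_a(y,z)\le\min\Big(1,\frac z{(1-y)^3}\Big).
$$
Splitting the integrals at $1-y=|z_a|^{1/3}$ gives $|L_a|\le\frac32|z_a|^{2/3}$ and $|R_a|\ge\frac14|z_a|^{1/3}$. Hence (17) determines $z_a$, which has the sign of $(-1)^a\Pi_k$, and $25|R_a|\ge(25|R_{a-1}|)^{1/2}$. Therefore $25|R_\ell|\ge n^{-2^{-\ell}}\ge e^{-1}$, and
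$$
1/68\le|R_\ell|<1/2 .
$$

For $\ell<a\le d-3$ we have $L_a=R_a=\bar\chi_a(z_a)/2$. On $[-2,2]$ the ratio $\bar\chi_a(z)/z$ lies in $[1/2,3/2]$. So $|R_a|=|R_\ell|$, and
$$
\operatorname{sign}z_a=(-1)^a\Pi_k,\qquad1/51\le|z_a|<2.\tag{18}
$$

The last two equations are $z_{d-2}/3+z_{d-1}/6=-R_{d-3}$ and $z_{d-2}/6+z_{d-1}/3=0$. Their solution $(-4R_{d-3},\,2R_{d-3})$ lies in $(-2,2)^2$.

**Passing to positive $\lambda$.** Near this solution $\Xi_0$ is continuous and injective. Indeed, it is triangular with strictly increasing diagonal entries, apart from the final invertible linear block. By invariance of domain, it has a continuous local inverse on a neighbourhood of $0$.

Fix any small closed ball about $0$. For small $\lambda$, the map $x\mapsto x-\Xi_\lambda(\Xi_0^{-1}(x))$ sends this ball into itself, and Brouwer's theorem yields a zero of $\Xi_\lambda$. Thus (17) has solutions that converge to the one above as $\lambda\to0$.

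**The scores.** Let $X$ be $X_k$ or $X_{n+1}$, with signs $\xi,\xi'$. Let $y_k(X)$ be the fraction of its coordinates not exceeding the $k$th fit. Given the signs, $X$ has independent coordinates and is independent of that fit. So, as $p\to\infty$ and then $\lambda\to0$, $y_k(X)$ converges in probability to $\frac12+(8d)^{-1}\sum_a\int_0^1\chi_a\,dy$, evaluated at the solution above.

Summing (17) shows that $\sum_a\int_0^1\bar\chi_a\,dy=0$. Subtracting this and using (18), the limit equals
$$
\frac12+\frac{\bar\xi-\xi}{16d}+c_k\Big(\xi'1\{\xi=\Pi_k\}-\frac1{n-1}\sum_{i\ne k}\xi_i'1\{\xi_i=\Pi_k\}\Big),\qquad c_k=\frac1{16d}\sum_{a=\ell+1}^{d-3}|z_a| .
$$
Here $c^*-o(1)\le c_k\le1/8$, where $c^*=\varepsilon/(816(1+\varepsilon))$. The average over $i$ is $o_P(1)$ uniformly in $k$, because $n^{-1}\sum_{i\le n}\xi_i'1\{\xi_i=\pm1\}$ tends to zero for both signs.

For each $n$ there are finitely many indices $k$ and sign configurations. We can therefore choose $\lambda_n$, and then $p_n$, so that
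$$
|y_k(X)-1/2|=c_k1\{\xi=\Pi_k\}+o_P(1)
$$
uniformly over $k\le n$ and $X\in\{X_k,X_{n+1}\}$. The hypergeometric mean and variance give
$$
s|y_k(X)-1/2|\le G_k(X)\le s|y_k(X)-1/2|+\sqrt s/2 .
$$

**Completing the bound.** Swapping one index in $S$ changes $F(S)$ by at most $1$, and $\min_SF(S)\le\hat\mu$. Hence $D\le\hat\mu+\delta+1$.

The event $\prod_{i\le n}\xi_i=-1$ has probability $1/2$. On it, $\xi_k\ne\Pi_k$ for every $k$, so $D\le\sqrt s/2+\delta+1+o_P(1)$. On the same event, $\xi_{n+1}=\Pi_k$ for a fraction $1/2+o_P(1)$ of the indices $k$. Thus $n^{-1}\sum_kG_k(X_{n+1})\ge sc^*/2-o_P(1)$. Since $\mathcal E=E[n^{-1}\sum_kG_k(X_{n+1})/D]$,
$$
\liminf_n\mathcal E\ge\frac{c^*s}{4(\sqrt s/2+\delta+1)}\ge\frac{c^*}6\cdot\frac s{\sqrt s+\delta}.
$$
This proves (ii). ∎
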